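# Limits of Projection Based Multilayer Perceptrons Trained on Sampled Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional data are observed at finitely many points, so their projections can only be estimated. Rossi and Conan-Guez proved that projection based Multilayer Perceptrons (MLPs) are consistent when the training projections are exact, and left the sampled case open. We study this case for the trigonometric basis and least squares coordinates, with their order of limits.

Consistency survives when new curves are sampled like the training curves. It is lost when new curves are known exactly, however fast the number $m_n$ of sampling points grows. On regular grids, every empirical error minimizer fails on a noise free linear model with analytic curves.

We then determine which bounds $\alpha_n$ on the output weights and $\gamma_n$ on the input weights restore consistency on exactly known curves. Suppose that the activation is logistic, that the usual growth hypotheses hold, and that the Hölder norm of order $s$ of the curves has moments of all orders. The necessary and sufficient condition is $\alpha_n\gamma_n=o(m_n^s)$ for noise free regular grids, and $\alpha_n\gamma_n^2=O(m_n)$ for noise free uniform random points. For regular grids with Gaussian noise and $s>1/2$, it is $\alpha_n^\kappa\gamma_n^2=O(m_n)$ for some $\kappa>0$. The two noise free criteria extend to every continuous monotone sigmoid, through its first and second moduli of smoothness.

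## 1. Introduction

A spectrum or a time series is modeled as a function, but it is recorded as a finite list of values. The length of this list depends on the instrument, and a model trained on old measurements is often applied to better ones. One attraction of Functional Data Analysis [5] is that this should not matter. Each list is converted into coordinates on a fixed basis, and these coordinates have the same meaning at every resolution.

The projection based MLP of [2] follows this principle: it submits the first $p$ coordinates of a curve to a standard MLP. Rossi and Conan-Guez [1] proved that this model is universally consistent when the number $n$ of examples, and then $p$, go to infinity. They bound the output weights, leave the input weights free, and assume that the training coordinates are exact. In their conclusion they point out that consistency is not established for models built from approximate coordinates.

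One might expect that enough sampling points make the approximation harmless. We show that no number of points is enough. The sampling error depends on the part of the curve that the projection discards, so it carries information about the target. A network with free input weights can amplify this error, however small it is, and error minimization can force it to do so. The network is then accurate on curves sampled like the training curves and wrong on exact ones.

A bound on the input weights prevents this. We find the exact bound in four sampling schemes, and it differs from one scheme to another. A Lipschitz estimate gives the right answer on noise free grids. For the logistic activation, it overstates the number of random points needed by a factor of the order of the output weights. On grids, measurement noise can even restore consistency.

Section 2 describes the model. Section 3 gives the counterexample and discusses earlier work. Section 4 gives the necessary and sufficient conditions. Section 5 concludes, and all proofs are in section 6.

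## 2. Multilayer perceptrons with sampled functional inputs

### 2.1. Functional inputs

Curves are continuous functions of period 1, viewed as elements of $L^2([0,1])$. We use the basis
$$\phi_1=1,\qquad \phi_{2k}(x)=\sqrt2\cos 2\pi kx,\qquad \phi_{2k+1}(x)=\sqrt2\sin 2\pi kx .$$
As in [1], $V_p$ is the span of $\phi_1,\dots,\phi_p$, $\Pi_p$ is the orthogonal projection on $V_p$, and $\pi_p(g)\in\mathbb R^p$ is the coordinate vector of $\Pi_p g$. We write $|\cdot|$ for the Euclidean norm.

For $s>0$, smoothness is measured by
$$\|g\|_s=\sup_{k\ge0}\,(k+1)^s\min_{v\in V_{2k+1}}\|g-v\|_\infty .$$
By the theorems of Jackson and Bernstein, this is finite exactly on the Hölder–Zygmund class of order $s$ [15].

The input $G$ is a random curve and the target $Y$ is a real random variable. Their distribution is **$s$-regular** if $\mathbf E[Y^2]<\infty$ and $\|G\|_s$ has moments of all orders.

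### 2.2. Sampling

The training set consists of $n$ independent copies $(G^i,Y^i)$ of $(G,Y)$. Each curve is sampled independently of the others, at $m=m_n$ points $x_j$, and we observe the values $G(x_j)+\varepsilon_j$. We consider four schemes.

- **(S-1)** The points form the regular grid $x_j=j/m$, and there is no noise.
- **(S-2)** The points are i.i.d. uniform, independent of $(G,Y)$, and there is no noise.
- **(S-3)** The points are as in (S-2). Given $(G,Y)$ and the points, the $\varepsilon_j$ are i.i.d. and centered. Their distribution depends only on $G$, and their fourth moment is bounded by a constant.
- **(S-4)** The points are as in (S-1). The $\varepsilon_j$ are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$ fixed, and independent of $(G,Y)$.

As in [2], the observed values are fitted in $V_p$ by least squares. The fit is almost surely unique when $m>p$. Its coordinate vector is denoted $\widehat G$, or $\widehat G^i$ for the $i$-th example. It depends on $n$ and $p$.

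### 2.3. Training

Let $\mathcal F_{np}$ be the class of functions on $\mathbb R^p$ of the form
$$f(x)=\sum_{l=1}^{L_n}a_l\,T(b_l+\beta_l\cdot x),\qquad \sum_{l}|a_l|\le\alpha_n,\qquad |\beta_l|\le\gamma_n .$$
Here $|\beta_l|$ is the $L^2$ norm of the weight function of neuron $l$. We allow $\gamma_n=\infty$, which gives the classes of [1].

The following hypotheses hold throughout the paper.

- **(H-1)** $T$ is continuous and nondecreasing, with limits $0$ at $-\infty$ and $1$ at $+\infty$.
- **(H-2)** $L_n$, $\alpha_n$, $\gamma_n$ and $m_n$ tend to infinity.
- **(H-3)** $\alpha_n^4/n^{1-\delta}\to0$ for some $\delta>0$.

The growth hypothesis of [1] implies (H-3). No relation between $m_n$ and $n$ is assumed.

The empirical error of $f$ is
$$\mathcal E_{np}(f)=\Big(\frac1n\sum_{i=1}^n\big(f(\widehat G^i)-Y^i\big)^2\Big)^{1/2}.$$
Its infimum need not be attained. We therefore call a data dependent family $f_{np}\in\mathcal F_{np}$ an **approximate minimizer** if, for each $p$,
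$$\mathcal E_{np}(f_{np})-\inf_{\mathcal F_{np}}\mathcal E_{np}\longrightarrow0\quad\text{almost surely.}$$
Exact minimizers are a special case.

## 3. Inconsistency

### 3.1. Definition

A trained network has two natural generalization errors:
$$\widehat{\mathcal C}_{np}(f)=\mathbf E\big[(f(\widehat G)-Y)^2\big]^{1/2},\qquad \mathcal C_p(f)=\mathbf E\big[(f(\pi_p(G))-Y)^2\big]^{1/2}.$$
Expectations are taken over a new example, with $f$ fixed. The first error applies when the new curve is sampled like the training curves. The second is the error of the functional model $f\circ\pi_p$, and it is the criterion of [1]. The best possible error is $\mathcal C^*=\mathbf E[(\mathbf E[Y|G]-Y)^2]^{1/2}$.

**Definition 1.** Training is *consistent*, for a given scheme and a given $s$, if
$$\lim_{p\to\infty}\limsup_{n\to\infty}\mathcal C_p(f_{np})=\mathcal C^*\quad\text{almost surely}$$
for every $s$-regular distribution and every approximate minimizer. Under (S-3), this is required for every admissible noise.

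### 3.2. Sampling and inconsistency

The first error causes no difficulty, as the method of [1, 6] extends to it.

**Proposition 1.** *In each of the four schemes, for every $s$-regular distribution and every approximate minimizer,*
$$\lim_{p\to\infty}\limsup_{n\to\infty}\widehat{\mathcal C}_{np}(f_{np})=\mathcal C^*\quad\text{almost surely.}$$

The second error behaves differently. Fix $0<\epsilon<1$, and put
$$g_k(x)=\sum_{l=1}^k2^{-l}\cos2\pi lx\quad(1\le k\le\infty),\qquad d_k(x)=g_k(x)-2\pi k\sin2\pi kx\quad(k<\infty).$$
Define the distribution of $(G,Y)$ by
$$P(G=g_\infty)=1-\epsilon,\qquad P(G=d_k)=\epsilon2^{-k},\qquad Y=\int_0^1xG(x)\,dx. \tag{1}$$
This is a linear model without noise, so $\mathcal C^*=0$. The curves are analytic, and the distribution is $s$-regular for every $s$. The target is $0$ on $g_\infty$ and $1$ on each $d_k$.

**Theorem 1.** *Consider distribution (1), scheme (S-1) and $\gamma_n=\infty$. For every $p$ and every approximate minimizer, almost surely,*
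$$\widehat{\mathcal C}_{np}(f_{np})\to0\qquad\text{and}\qquad\liminf_{n\to\infty}\mathcal C_p(f_{np})^2\ge1-\epsilon .$$

The same distribution works for all $T$, $L_n$, $\alpha_n$ and $m_n$ that satisfy the hypotheses. The null predictor has squared error $\epsilon$, so for small $\epsilon$ the trained network is much worse than a constant. A validation set sampled like the training set does not reveal this. With exact training coordinates, the theorem of [1] applies and the error vanishes in the limit.

Atoms are not essential. One can add $U\cos2\pi x$ to $G$, with $U$ independent and uniform on $[0,1]$, and the same proof applies.

### 3.3. Relation to previous works

The effect of sampling on functional MLPs was first studied in [3, 4]. The consistency theorem of [3] concerns a fixed parametric architecture, and the number of points goes to infinity before $n$ does. The results of [7] allow nonparametric learning from sampled curves, with a common grid for training and prediction. They are close in spirit to Proposition 1. Recent error bounds for networks with infinite dimensional inputs work under weight constraints [12, 13].

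In measurement error theory, it is well known that a predictor must be corrected when training and future inputs have different error distributions [8]. In Theorem 1 the error tends to zero arbitrarily fast, and its effect remains.

For neural operators, discretization invariance is a convergence property of a fixed network [9]. The role of aliasing is analyzed in [10], and failures of transfer between resolutions are observed experimentally in [11].

To our knowledge, neither an inconsistency theorem of the above kind nor a necessary and sufficient condition on the weights was known for these models.

Several tools in our proofs are classical. The second order effect of centered input noise is used in [14]. Smoothing estimates for moduli of smoothness can be found in [15]. The random choice of neurons is Maurey's method, as used in [17]. The approximation of polynomials by finite differences of an activation is described in [18].

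## 4. Exact conditions for consistency

### 4.1. Introduction

The conditions involve the first two moduli of smoothness of the activation. For $0<t\le\infty$, let
$$\omega_1(t)=\sup_{b,\ |h|\le t}|T(b+h)-T(b)|,\qquad \omega_2(t)=\sup_{b,\ |h|\le t}|T(b+h)+T(b-h)-2T(b)| ,$$
where $b$ and $h$ are real. Both are positive, because $T$ is bounded and not constant. For the logistic function, $\omega_r(t)$ has the order of $\min(t,1)^r$.

### 4.2. Regular grids

**Theorem 2.** *Let $s>0$. Under (S-1), training is consistent if and only if*
$$\alpha_n\,\omega_1(\gamma_nm_n^{-s})\to0. \tag{2}$$
*If (2) fails, there are $c>0$ and an $s$-regular distribution with $Y=c\int_0^1xG(x)\,dx$ such that, for every $p$ and every approximate minimizer, $\limsup_n\mathcal C_p(f_{np})\ge c/\sqrt2$ almost surely.*

*Both statements remain true if, in $\mathcal C_p$, the vector $\pi_p(G)$ is replaced by its estimate from a noise free regular grid of $m_n'$ points, for any given sequence with $m_n'-m_n\to\infty$.*

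The failure therefore does not require exact test curves. It already occurs on finer grids, even when $m_n'/m_n\to1$.

### 4.3. Random sampling points

With random points the error is nearly centered, and the second modulus replaces the first.

**Theorem 3.** *Let $s>0$. Under (S-2), training is consistent if and only if*
$$\lim_{\rho\downarrow0}\ \limsup_{n\to\infty}\ \alpha_n\,\omega_2\big(\rho\gamma_n/\sqrt{m_n}\big)=0. \tag{3}$$
*Under (S-3), it is consistent if and only if*
$$\alpha_n\,\omega_2\big(\gamma_n/\sqrt{m_n}\big)\to0. \tag{4}$$
*If the relevant condition fails, there are $c>0$ and an $s$-regular distribution with the following properties, for a suitable noise in the case of (S-3). The curves are analytic, $Y\in\{0,c\}$ is a function of $G$, and for infinitely many $p$ every approximate minimizer satisfies $\limsup_n\mathcal C_p(f_{np})\ge c/3$ almost surely.*

These conditions do not involve $s$, but they do depend on the smoothness of the activation. Condition (3) reads $\alpha_n\gamma_n^2=O(m_n)$ for the logistic function. It reads $\alpha_n^2\gamma_n^2=O(m_n)$ for the ramp $\min(1,\max(0,x))$.

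### 4.4. Regular grids with Gaussian noise

When $s>1/2$, Gaussian noise dominates the aliasing error and hides the information it carries. What remains is whether the values of the network on a noisy cloud of points control its value at the center.

**Theorem 4.** *Let $s>1/2$ and let $T$ be the logistic function. Under (S-4), training is consistent if and only if*
$$\alpha_n\big(\gamma_n/\sqrt{m_n}\big)^k\to0\quad\text{for some integer }k\ge1. \tag{5}$$

In contrast with Theorems 1 to 3, the failure of (5) is shown to make *some* approximate minimizer inconsistent, not all of them.

For the logistic activation, the results are as follows.

| Scheme | Necessary and sufficient condition |
|---|---|
| Grid, no noise | $\alpha_n\gamma_n=o(m_n^s)$ |
| Random points, no noise | $\alpha_n\gamma_n^2=O(m_n)$ |
| Random points, curve dependent noise | $\alpha_n\gamma_n^2=o(m_n)$ |
| Grid, Gaussian noise, $s>1/2$ | $\alpha_n^\kappa\gamma_n^2=O(m_n)$ for some $\kappa>0$ |

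At $s=1/2$, a noise free grid needs $m_n\gg\alpha_n^2\gamma_n^2$, while $\alpha_n\gamma_n^2$ random points suffice.

Noise can also help. Take $s=1$, $m_n=\alpha_n=\lceil n^{1/8}\rceil$ and $\gamma_n=\log n$. Training is then inconsistent under (S-1) and consistent under (S-4).

## 5. Conclusion

The consistency theorem of [1] extends to sampled training curves when prediction uses the same sampling. For the error of the functional model itself, it does not extend in any of our four schemes, since each of the conditions (2) to (5) fails when $\gamma_n=\infty$. A bound on the input weights is necessary, and Theorems 2 to 4 give the exact trade-off between the weights and the number of sampling points.

These are worst case statements over $s$-regular distributions. They concern the trigonometric basis and the iterated limit of [1]. Theorems 3 and 4 treat only exactly known test curves.

One natural scheme remains open: random points with a noise variance common to all curves. Condition (4) is sufficient there, but our proof of its necessity uses a variance that depends on the curve.

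## 6. Proofs

We drop the index $n$ from $m,\alpha,\gamma$ and write $\widehat{\mathcal C}$ for $\widehat{\mathcal C}_{np}$. For each $p$, we take $n$ large enough that $m>p$ and $\gamma\ge1$. Constants $C$ do not depend on $n$ or $p$, while constants $C_p$ may depend on $p$. The $L^2$ norm of a random variable is denoted $\|\cdot\|$.

We put $G_p=\pi_p(G)$ and $\mathcal C_p^*=\|\mathbf E[Y|G_p]-Y\|$. Martingale convergence gives $\mathcal C_p^*\to\mathcal C^*$, as in the proof of Theorem 2 of [1].

We use the standard inequality [15, Chapter 2]
$$\omega_r(\lambda t)\le(1+\lambda)^r\omega_r(t),\qquad r=1,2. \tag{6}$$
It implies that $\omega_2(t)\ge\omega_2(1)\,t^2/4$ for $t\le1$.

### 6.1. Proposition 1

#### Step one

We show that, for fixed $p$,
$$\sup_{f\in\mathcal F_{np}}\big|\mathcal E_{np}(f)-\widehat{\mathcal C}(f)\big|\to0\quad\text{almost surely.} \tag{7}$$

Let $Y_M$ be $Y$ truncated to $[-M,M]$. Let $\Delta_n$ be the supremum over $\mathcal F_{np}$ of the absolute difference between the empirical and true means of $(f(\widehat G)-Y_M)^2$.

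Since $T(u)=\int_0^1\mathbf 1_{\{T(u)>v\}}dv$, every neuron is an average of indicators of half-spaces. The Rademacher average of $\mathcal F_{np}$ is thus at most $C\alpha\sqrt{(p+1)/n}$, whatever the input distribution. Symmetrization, contraction and the bounded differences inequality (see [19]) give
$$\mathbf E\Delta_n\le C(\alpha+M)^2\sqrt{(p+1)/n},\qquad P(\Delta_n>\mathbf E\Delta_n+\eta)\le e^{-2n\eta^2/(\alpha+M)^4}.$$
By (H-3) and the Borel–Cantelli lemma, $\Delta_n\to0$ almost surely.

The supremum in (7) is at most
$$\sqrt{\Delta_n}+\Big(\frac1n\sum_i(Y^i-Y^i_M)^2\Big)^{1/2}+\|Y-Y_M\|.$$
The strong law of large numbers, followed by $M\to\infty$, proves (7).

Consequently, $(f_{np})$ is an approximate minimizer if and only if, for each $p$,
$$\widehat{\mathcal C}(f_{np})-\inf_{\mathcal F_{np}}\widehat{\mathcal C}\to0\quad\text{almost surely.} \tag{8}$$

#### Step two

On the grid of $m$ points, the mean of $\sin2\pi kx$ is $0$. The mean of $\cos2\pi kx$ is $1$ if $m$ divides $k$, and $0$ otherwise. The components of $\phi=(\phi_1,\dots,\phi_p)$ are therefore orthonormal on the grid, and the noise free least squares estimate is
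$$\pi_p^m(g)=\frac1m\sum_{j=1}^m g(j/m)\,\phi(j/m).$$
Its first coordinate is the mean of $g$ on the grid. Moreover, $\pi_p^m(g)=\pi_p(g)$ when $g$ is a trigonometric polynomial of degree $d$ with $d+p/2<m$.

Subtract from $g$ its best uniform approximation of degree $\lfloor m/2\rfloor$. Bessel's inequality, on the grid and on $[0,1]$, then gives
$$|\pi_p^m(g)-\pi_p(g)|\le2^{1+s}\|g\|_s\,m^{-s}. \tag{9}$$

#### Step three

In each scheme, $\widehat G\to G_p$ in probability. This follows from (9) and the law of large numbers.

A fixed network $f$ is bounded and continuous, so $\widehat{\mathcal C}(f)\to\mathcal C_p(f)$. By (H-2), it belongs to $\mathcal F_{np}$ for large $n$. Networks with a bounded nonconstant activation are dense in $L^2(\nu)$ for every finite measure $\nu$ on $\mathbb R^p$ [16]. With (8), we obtain
$$\limsup_{n}\widehat{\mathcal C}(f_{np})\le\mathcal C_p^*\quad\text{almost surely.} \tag{10}$$
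Finally, $\widehat G$ and $Y$ are independent given $G$, so $\widehat{\mathcal C}(f)\ge\mathcal C^*$ for every $f$. Letting $p\to\infty$ completes the proof. ∎

### 6.2. Theorem 1

The values of $Y$ follow from $\int_0^1x\cos2\pi kx\,dx=0$ and $\int_0^1x\sin2\pi kx\,dx=-1/(2\pi k)$. Regularity follows from $\|g_k\|_s\le C$ and $\|d_k\|_s\le C+2\pi k^{1+s}$.

#### Step one

The grid mean of $g_\infty$ is $\delta=1/(2^m-1)$. The grid mean of $d_k$ lies in $[0,\delta]$, and it is $0$ when $k<m$.

Choose $b_0<b_1$ with $T(b_0)=1/4$ and $T(b_1)=3/4$, and put
$$f(x)=2T(b_1)-2T\big(b_0+(b_1-b_0)x_1/\delta\big).$$
The constant term is a neuron with null input weights, so $f\in\mathcal F_{np}$ for large $n$. As $x_1$ goes from $0$ to $\delta$, $f$ decreases from $1$ to $0$. Thus $f(\widehat G)=Y$ unless $G=d_k$ with $k\ge m$, and in that case the error is at most $1$.

Hence $\widehat{\mathcal C}(f)^2\le\epsilon2^{1-m}$. By (8), $\widehat{\mathcal C}(f_{np})\to0$ almost surely.

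#### Step two

For $m>2p$, we have $\pi_p^m(d_p)=\pi_p(d_p)=\pi_p(g_\infty)$. The target of $d_p$ is $1$, so
$$\epsilon2^{-p}\big(f_{np}(\pi_p(g_\infty))-1\big)^2\le\widehat{\mathcal C}(f_{np})^2\to0 .$$
The prediction at $g_\infty$ therefore tends to $1$. This curve has target $0$ and probability $1-\epsilon$. ∎

### 6.3. Theorem 2

We treat exact test curves as the case $m_n'=\infty$, with $\pi_p^\infty=\pi_p$.

#### Step one: sufficiency

Every $f\in\mathcal F_{np}$ satisfies $|f(x)-f(x')|\le\alpha\,\omega_1(\gamma|x-x'|)$. For $m'\ge m$, (6) and (9) give
$$\big|f(\pi_p^m(G))-f(\pi_p^{m'}(G))\big|\le\alpha\,\omega_1(\gamma m^{-s})\big(1+2^{2+s}\|G\|_s\big).$$
Under (2), the test error and $\widehat{\mathcal C}$ thus differ by $o(1)$, uniformly on $\mathcal F_{np}$. Proposition 1 gives consistency.

#### Step two: the distribution

If (2) fails, there is $c>0$ such that $\alpha_n\omega_1(\gamma_nm_n^{-s})\ge4c$ for infinitely many $n$. Among these, we choose $n_1<n_2<\cdots$ inductively.

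Write $M_j=m_{n_j}$ and $M_j'=m'_{n_j}$. Let $Q_j$ be the product of the finite numbers among $M_i,M_i'$ with $i<j$, so that $Q_1=1$. Take $n_j$ so large that
$$M_j\ge4Q_j,\qquad M_j'>M_j+Q_j+j .$$
For $1\le k\le\infty$, redefine
$$g_k(x)=\sum_{j=1}^kM_j^{-s}\,(1-\cos2\pi Q_jx)\cos2\pi M_jx .$$
The $j$-th term is a cosine polynomial with frequencies in $[3M_j/4,\,5M_j/4]$, and its uniform norm is at most $2M_j^{-s}$. Since $M_{j+1}\ge4M_j$, summing the tails of the series gives $\sup_k\|g_k\|_s<\infty$.

Define $d_k$ and the distribution of $G$ as in (1), with $\epsilon=1/2$, and let $Y=c\int_0^1xG(x)\,dx$. This distribution is $s$-regular. The target is $0$ on $g_\infty$ and $c$ on each $d_k$.

#### Step three: failure

Let $n=n_j$ and $\delta=M_j^{-s}$. All terms of index greater than $j$ vanish on the grids of sizes $M_j$ and $M_j'$. On the training grid, the terms of index less than $j$ have mean $0$, and term $j$ has mean $\delta$. So the grid mean is $0$ for $d_k$ with $k<j$, and it is $\delta$ for all the other curves.

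Choose $b$ and a finite $\beta\in(0,\gamma]$ such that
$$D=T(b+\beta\delta)-T(b)\ge\omega_1(\gamma\delta)/2 .$$
The network
$$f(x)=\frac cD\big(T(b+\beta\delta)-T(b+\beta x_1)\big)$$
has total output weight $2c/D\le\alpha$. It predicts $Y$ exactly unless $G=d_k$ with $k\ge j$, where its error is $c$. By (8), $\widehat{\mathcal C}(f_{np})\to0$ along $(n_j)$.

The curve $d_p$ is a fixed trigonometric polynomial with $\pi_p(d_p)=\pi_p(g_\infty)$. As in section 6.2, it follows that $f_{n_jp}(\pi_p(g_\infty))\to c$.

For $j\ge p$ and finite $M_j'$, the curve $g_\infty$ coincides with $g_j$ on the test grid. The degree of $g_j$ is $M_j+Q_j<M_j'-p/2$. The test coordinates of $g_\infty$ are therefore $\pi_p(g_j)=\pi_p(g_\infty)$, as they are when $M_j'=\infty$. This curve has target $0$ and probability $1/2$, which gives the lower bound $c/\sqrt2$. ∎

### 6.4. Theorem 3

#### Step one: the sampling error

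Let $R=G-\Pi_pG$. Lebesgue's inequality for Fourier sums [15] gives $\|R\|_\infty\le\rho_p\|G\|_s$, with $\rho_p=Cp^{-s}\log(2p)\to0$. The normal equations give $\widehat G-G_p=\Gamma^{-1}\xi$, where
$$\Gamma=\frac1m\sum_j\phi(x_j)\phi(x_j)^\top,\qquad\xi=\frac1m\sum_j\phi(x_j)\big(R(x_j)+\varepsilon_j\big).$$

Let $A$ be the event $\|\Gamma-I\|_{\rm op}\le1/2$. Hoeffding's inequality gives $P(A^c)\le C_pe^{-m/C_p}$. Put $e=\mathbf 1_A\Gamma^{-1}\xi$. Both on $A$ and on $A^c$, we have
$$|e-\xi|\le2\|\Gamma-I\|_{\rm op}|\xi| .$$

Put $N=1+\|G\|_s$. Let $\rho=\rho_p$ under (S-2) and $\rho=1$ under (S-3). Given $G$, the summands of $\xi$ are i.i.d. and centered, and
$$\mathbf E[(\beta\cdot\xi)^2|G]\le C\rho^2N^2|\beta|^2/m,\qquad \mathbf E[|\xi|^4|G]\le C_pN^4/m^2 .$$
Also $\mathbf E\|\Gamma-I\|_{\rm op}^4\le C_p/m^2$. The Cauchy–Schwarz inequality yields $\mathbf E[|e-\xi|^2|G]\le C_pN^2/m^2$.

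With $t=\rho\gamma/\sqrt m$ and $|\beta|\le\gamma<\infty$, it follows that
$$\big|\mathbf E[\beta\cdot e|G]\big|\le C_pN\,t^2/\gamma,\qquad\mathbf E[(\beta\cdot e)^2|G]\le(C+C_p/m)N^2t^2. \tag{11}$$

#### Step two: sufficiency

Each of (3) and (4) implies $\gamma/\sqrt m\to0$ and, by (6), $\alpha=O(m)$. We may thus assume $t\le1$.

Let $S(u)=\int_{-1}^1(1-|v|)\,T(u+tv)\,dv$. Then $t^2S''(u)=T(u+t)+T(u-t)-2T(u)$, so
$$\|S-T\|_\infty\le\omega_2(t)/2,\qquad\|S''\|_\infty\le\omega_2(t)/t^2 .$$
As $0\le S\le1$, we also have $\|S'\|_\infty\le1+\|S''\|_\infty\le C\omega_2(t)/t^2$.

Apply Taylor's formula to $S$, and use (11) together with $\gamma\to\infty$. For all $n$ beyond a threshold that depends on $p$ but not on the value of $G$, and for all real $u$,
$$\big|\mathbf E[T(u+\beta\cdot e)|G]-T(u)\big|\le CN^2\omega_2(t).$$
On $A$, we have $\widehat G=G_p+e$. Summing over the neurons gives, for every $f\in\mathcal F_{np}$,
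$$\big|\mathbf E[f(\widehat G)|G]-f(G_p)\big|\le CN^2\alpha\,\omega_2(t)+\alpha P(A^c).$$
The last term tends to $0$.

By conditional independence and Jensen's inequality, $\|\mathbf E[f(\widehat G)|G]-Y\|\le\widehat{\mathcal C}(f)$. With (10), we get
$$\limsup_n\mathcal C_p(f_{np})\le\mathcal C_p^*+C\limsup_n\alpha\,\omega_2(\rho\gamma/\sqrt m).$$
The constant $C$ does not depend on $p$. Letting $p\to\infty$ proves both sufficiency statements.

#### Step three: the distribution

Let $k_i=4^{i^2}$ and $\epsilon_i=2^{-i^2-1}$. For $1\le i\le\infty$, redefine
$$g_i(x)=\sum_{l=1}^i2^{-k_l}\cos2\pi k_lx .$$
Let $G=g_i$ with probability $\epsilon_i$ for finite $i$. Let $G=g_\infty$ with the remaining probability, which exceeds $1/2$. The curves are analytic and $\|G\|_s$ is bounded.

Put $Y=c\,\mathbf 1_{\{G=g_\infty\}}$, where $c$ is chosen below. Under (S-3), $g_\infty$ is observed with uniform noise on $\{-1,1\}$, and the other curves are observed without noise.

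Fix $j$, and take $q=k_j$ and $p=2q+1$. For $i\le j$, the curve $g_i$ lies in $V_p$, so its estimated coordinates are exact.

For $j<i\le\infty$, the nonzero frequencies of $R^2$ exceed $2q$, while those of the entries of $\phi\phi^\top$ do not. The covariance of $\sqrt m\,\xi$ given $G=g_i$ is therefore $\tau_i^2I$, where $\tau_i^2$ is $\int_0^1R^2$ plus the noise variance. Write $\tau=\tau_\infty>0$. Then $\tau_i\le\tau$, and $\tau\ge1$ under (S-3).

Put
$$t=\min\big(1,\ \tau\gamma/(2\sqrt m)\big).$$
Suppose that the relevant condition, (3) or (4), fails. Then there is $c>0$, independent of $j$, such that
$$\alpha\,\omega_2(t)\ge14c\quad\text{for infinitely many }n. \tag{12}$$
For (3), this holds because the inner limit superior is nondecreasing in $\rho$. For (4), it follows from $\tau\ge1$ and (6). When $t=1$, we use $\alpha\to\infty$. From now on, $n$ ranges over the set given by (12).

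#### Step four: a network that measures the size of the error

Let $Z$ be a standard normal variable, and put
$$\Omega=\sup_{b,\ 0<h\le t}|\mathbf E\,T(b+hZ)-T(b)| .$$
The function $S(b)=t^{-2}\int_0^{t^2}\mathbf E\,T(b+\sqrt v\,Z)\,dv$ satisfies $\|S-T\|_\infty\le\Omega$. By the heat equation, $S''(b)=2t^{-2}(\mathbf E\,T(b+tZ)-T(b))$. Hence $\omega_2(t)\le4\Omega+2\Omega$.

We can thus choose $b$ and $0<h\le t$ such that $D=\mathbf E\,T(b+hZ)-T(b)$ satisfies $|D|\ge\omega_2(t)/7$. Define
$$\psi(u)=\frac{T(b+hu)+T(b-hu)-2T(b)}{2D}.$$
By construction and by (6),
$$\psi(0)=0,\qquad\mathbf E\psi(Z)=1,\qquad|\psi(u)|\le\tfrac72(1+|u|)^2. \tag{13}$$

For $x\in\mathbb R^p$, let
$$z=z(x)=\frac{\sqrt m}{\tau\sqrt q}\,(x_3,x_5,\dots,x_{2q+1}).$$
These are the rescaled sine coordinates, and they vanish at every $\pi_p(g_i)$. Draw independent standard Gaussian vectors $W_1,\dots,W_q$ in $\mathbb R^q$, and put
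$$f(x)=\frac cq\sum_{l=1}^q\mathbf 1_{\{|W_l|\le2\sqrt q\}}\ \psi\big(W_l\cdot z(x)\big).$$
This network has at most $2q+1$ neurons. Its input weights have norm at most $2t\sqrt m/\tau\le\gamma$. Its total output weight is at most $14c/\omega_2(t)\le\alpha$. So $f\in\mathcal F_{np}$ for large $n$.

For fixed $z$, the variable $W_l\cdot z$ is distributed as $|z|Z$. We claim that, for $\lambda\ge0$,
$$|\mathbf E\psi(\lambda Z)-1|\le C(1+\lambda)^2|\lambda-1| .$$
For $1/2\le\lambda\le2$, this follows from (13) by differentiating the Gaussian density in $\lambda$. For other $\lambda$, it follows directly from (13).

Chebyshev's inequality gives $P(|W_l|>2\sqrt q)\le1/q$. The indicator thus changes the mean of each term by at most $C(1+|z|)^2/\sqrt q$. The variance of each term is at most $C(1+|z|)^4$. Averaging over the $W_l$, we obtain
$$\mathbf E_W(f(x)-c)^2\le Cc^2(1+|z|)^4\big((|z|-1)^2+1/q\big),\qquad\mathbf E_Wf(x)^2\le Cc^2(1+|z|)^4. \tag{14}$$

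#### Step five: failure

We bound $\mathbf E_W\widehat{\mathcal C}(f)^2$ as $n\to\infty$, with $j$ fixed.

- If $G=g_i$ with $i\le j$, then $z(\widehat G)=0$ and $f(\widehat G)=0=Y$.
- The event $A^c$ contributes $o(1)$. Indeed, $|f|\le14c/\omega_2(t)\le C_pm$, and $P(A^c)$ is exponentially small.
- If $G=g_\infty$, then $\mathbf 1_Az(\widehat G)$ converges in distribution to $\zeta\sim N(0,I/q)$, by the central limit theorem. All its moments are bounded, because $|e|\le2|\xi|$ and the summands of $\xi$ are bounded. Since $\mathbf E[(1+|\zeta|)^4(|\zeta|-1)^2]\le C/q$, the contribution is at most $Cc^2/q+o(1)$ by (14).
- If $G=g_i$ with $j<i<\infty$, then $\mathbf E[|\xi|^4|G]\le3(p\tau^2/m)^2+C_p/m^3$, uniformly in $i$. Hence $\mathbf E[\mathbf 1_A|z(\widehat G)|^4|G]\le C+o(1)$. By (14), these curves contribute at most $Cc^2\sum_{i>j}\epsilon_i+o(1)$.

Some realization of the $W_l$ does at least as well as the average. By (8), every approximate minimizer therefore satisfies, almost surely and along the set given by (12),
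$$\limsup_n\widehat{\mathcal C}(f_{np})^2\le Cc^2\Big(\frac1{k_j}+\sum_{i>j}\epsilon_i\Big).$$
The right hand side is $o(\epsilon_j)$ as $j\to\infty$.

The curve $g_j$ has target $0$, and its estimated coordinates are $\pi_p(g_\infty)$. So
$$\epsilon_j\,f_{np}(\pi_p(g_\infty))^2\le\widehat{\mathcal C}(f_{np})^2 .$$
For every large $j$, it follows that $|f_{np}(\pi_p(g_\infty))|\le c/2$ for infinitely many $n$. The curve $g_\infty$ has target $c$ and probability above $1/2$. Thus $\limsup_n\mathcal C_p(f_{np})\ge c/\sqrt8>c/3$, while $\mathcal C^*=0$. ∎

### 6.5. Theorem 4

Put $t=\gamma/\sqrt m$. Orthonormality on the grid gives
$$\widehat G=G_p+(a+\sigma Z)/\sqrt m,$$
where $Z$ is now a standard Gaussian vector in $\mathbb R^p$, independent of $(G,Y)$. By (9), $a=\sqrt m\,(\pi_p^m(G)-G_p)$ satisfies $|a|\le C\|G\|_sm^{1/2-s}$.

#### Step one: sufficiency

Assume that $\alpha t^k\to0$. Then $t\le1$ and $\alpha\le m^{k/2}$ for large $n$.

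For $f\in\mathcal F_{np}$, let $P_x$ be the Taylor polynomial of degree $k-1$ at $0$ of the map $z\mapsto f(x+z/\sqrt m)$. All derivatives of the logistic function are bounded, so the remainder is at most $C\alpha t^k|z|^k$. The moments of $|a+\sigma Z|$ are bounded. Hence, uniformly in $f$,
$$\widehat{\mathcal C}(f)=\|P_{G_p}(a+\sigma Z)-Y\|+o(1). \tag{15}$$

On the finite dimensional space of polynomials of degree less than $k$ in $p$ variables, consider the quadratic forms $B_v(P)=\mathbf E[P(v+\sigma Z)^2]$. They are positive definite and continuous in $v$. For each $\eta>0$, there is therefore $\delta>0$ such that $B_v\ge(1-\eta)B_0$ whenever $|v|\le\delta$. Also, $P(0)^2\le C_pB_0(P)$.

We apply the first inequality to $P_{G_p}-Y$, conditionally on $(G,Y)$. Because $s>1/2$ and $\|G\|_s$ has all moments, the probability of $\{|a|>\delta\}$ decreases faster than any power of $m$. We always have $B_0(P_{G_p}-Y)\le C_p(\alpha^2+Y^2)$, so this event contributes $o(1)$.

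Writing $r=\mathbf E[Y|G_p]$, we obtain, uniformly in $f$,
$$\begin{aligned}\|P_{G_p}(a+\sigma Z)-Y\|^2&\ge(1-\eta)\,\|P_{G_p}(\sigma Z)-Y\|^2-o(1)\\&=(1-\eta)\big((\mathcal C_p^*)^2+\|P_{G_p}(\sigma Z)-r\|^2\big)-o(1).\end{aligned}$$

Take $f=f_{np}$. Since $\eta$ is arbitrary, (10) and (15) force $\|P_{G_p}(\sigma Z)-r\|\to0$. As $f(G_p)=P_{G_p}(0)$, we have
$$\|f_{np}(G_p)-r\|^2\le C_p\|P_{G_p}(\sigma Z)-r\|^2\to0 .$$
Thus $\mathcal C_p(f_{np})\to\mathcal C_p^*$ almost surely, and consistency follows.

#### Step two: necessity

Assume that (5) fails for every $k$. Put $u=\min(t,1/\log\alpha)$, which tends to $0$. For finite $t$,
$$\alpha t^k=\alpha^{1/(k+1)}(\alpha t^{k+1})^{k/(k+1)} .$$
Also $\alpha/(\log\alpha)^k\to\infty$. It follows that $\limsup_n\alpha u^k=\infty$ for every $k$.

Take $G=0$ and $Y=0$. The first coordinate of $\widehat G$ is then $\sigma Z_1/\sqrt m$.

The orthonormal Hermite polynomials satisfy $H_{2l}(0)^2=\binom{2l}{l}4^{-l}$, and this series diverges. Evaluation at $0$ is therefore unbounded on polynomials for the Gaussian $L^2$ norm. Given $\eta>0$, choose a polynomial $P(z)=\sum_{l=0}^kc_lz^l$ with $P(0)=1$ and $\|P(\sigma Z_1)\|\le\eta$.

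Since $T$ is analytic and not a polynomial, there is $b$ at which no derivative $T^{(l)}$, $l\ge0$, vanishes. Fix distinct $\theta_0,\dots,\theta_k\in[0,1]$, and solve the Vandermonde system
$$\sum_{i=0}^ka_i\theta_i^l=\frac{l!\,c_l}{u^l\,T^{(l)}(b)},\qquad0\le l\le k .$$
Its solution satisfies $\sum_i|a_i|=O(u^{-k})$. The network
$$f(x)=\sum_{i=0}^ka_i\,T\big(b+\theta_iu\sqrt m\,x_1\big)$$
has input weights at most $\gamma$, so it belongs to $\mathcal F_{np}$ for infinitely many $n$. Taylor's formula gives $f(0)=1$ and
$$f(\widehat G)=P(\sigma Z_1)+O\big(u|Z_1|^{k+1}\big).$$
Hence $\widehat{\mathcal C}(f)\le2\eta$ for infinitely many of those $n$.

Let $\eta$ tend to $0$ along a sequence, and select one such network for each value, at increasing indices $n$. Use the null network at all other indices. By (8), this defines an approximate minimizer. For every $p$, it satisfies $\limsup_n\mathcal C_p(f_{np})=1$, while $\mathcal C^*=0$. ∎

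## References

1. F. Rossi and B. Conan-Guez. Theoretical properties of projection based multilayer perceptrons with functional inputs. *Neural Processing Letters* 23, 55–70, 2006.
2. F. Rossi, N. Delannay, B. Conan-Guez and M. Verleysen. Representation of functional data in neural networks. *Neurocomputing* 64, 183–210, 2005.
3. F. Rossi and B. Conan-Guez. Functional multi-layer perceptron: a non-linear tool for functional data analysis. *Neural Networks* 18, 45–60, 2005.
4. B. Conan-Guez and F. Rossi. Multilayer perceptrons for functional data analysis: a projection based approach. *Proceedings of ICANN*, 2002.
5. J. Ramsay and B. Silverman. *Functional Data Analysis*. Springer, 1997.
6. G. Lugosi and K. Zeger. Nonparametric estimation via empirical risk minimization. *IEEE Transactions on Information Theory* 41, 677–687, 1995.
7. F. Rossi and N. Villa-Vialaneix. Consistency of functional learning methods based on derivatives. *Pattern Recognition Letters* 32, 1197–1209, 2011.
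8. R. J. Carroll, A. Delaigle and P. Hall. Nonparametric prediction in measurement error models. *Journal of the American Statistical Association* 104, 993–1003, 2009.
9. N. Kovachki et al. Neural operator: learning maps between function spaces with applications to PDEs. *Journal of Machine Learning Research* 24, 2023.
10. F. Bartolucci et al. Representation equivalent neural operators: a framework for alias-free operator learning. *NeurIPS*, 2023.
11. M. Sakarvadia et al. The false promise of zero-shot super-resolution in machine-learned operators. Preprint, 2025.
12. P. M. Berná, A. Falcó and D. Mondéjar. Resolution-consistent greedy neural approximation on infinite-dimensional spaces. arXiv:2608.20812, 2026.
13. S. Jiao and I. W. McKeague. Neural network-based nonparametric functional regression under anchored tensor representation. arXiv:2612.04210, 2026.
14. C. M. Bishop. Training with noise is equivalent to Tikhonov regularization. *Neural Computation* 7, 108–116, 1995.
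15. R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, 1993.
16. K. Hornik. Approximation capabilities of multilayer feedforward networks. *Neural Networks* 4, 251–257, 1991.
17. A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory* 39, 930–945, 1993.
18. A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica* 8, 143–195, 1999.
19. S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics* 9, 323–375, 2005.
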